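# Stable Power Systems with Arbitrarily Small Losses and No 1-Saddle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods of transient stability analysis start from an index-one unstable equilibrium (a 1-saddle) on the boundary of the domain of attraction. We ask whether a stable system of $n$ machines and a fixed reference machine must possess such a point when the network has losses. For $n=2$ the boundary contains one, whatever the losses, provided that all equilibria are hyperbolic and the synchronizing coefficients at the operating point are nonnegative. For every $n\ge3$ there may be none anywhere in the state space. Given any odd $k$ with $3\le k\le n$, we construct networks with arbitrarily small conductances and exactly two equilibria modulo $2\pi$: a stable operating point with nonnegative synchronizing coefficients, and a saddle of index $k$. These networks operate near their transfer limits. A second construction makes both the losses and the operating angles arbitrarily small, at the price of many machines and very unequal parameters. Finally, under the usual finiteness, hyperbolicity and transversality assumptions on the torus of angles, pole-slipping periodic orbits cannot replace the missing saddles: a boundary without 1-saddles contains a contractible periodic orbit of index one.

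**Keywords:** Synchronous generator systems, Domain of attraction boundary, Transfer conductance, Type-one equilibrium, Periodic orbit

## 1 Introduction

A power system survives a fault if its state at clearing lies in the domain of attraction of the post-fault operating point. Under suitable assumptions, the boundary of this domain is the union of the stable manifolds of the equilibria and periodic orbits on it [2, 3]. Only elements of index one contribute hypersurfaces, so computations begin by locating 1-saddles. This is how the closest and controlling unstable equilibrium methods work [4, 5]. It is also the first step of the algorithm of Wu et al. [1], which uses the gentlest ascent dynamics of E and Zhou [6].

For lossless networks this step is justified by an energy function, whose minimum on the boundary is generically a 1-saddle [4]. Transfer conductances obstruct the construction of such a function [7], although small conductances can be treated as a perturbation of a fixed lossless system [8]. Losses are also known to cause Hopf bifurcations [9, 10] and additional stable states [11, 12]. Separately, the BCU method can select the wrong equilibrium [13]. To our knowledge, none of this work gives a stable network that has no 1-saddle to select.

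The third experiment of [1] suggests looking for one. There a single 1-saddle, counted modulo $2\pi$, accounts for two of the six computed faces of the boundary. The other four come from periodic orbits on the torus of angles. Can losses remove the last 1-saddle as well? If so, can pole-slipping orbits take over the whole boundary?

We answer both questions for *normal* operating points, meaning hyperbolic sinks with nonnegative synchronizing coefficients. With two machines and hyperbolic equilibria, a 1-saddle always remains on the boundary (Theorem 3.1). With three, a single line of arbitrarily small conductance suffices for a heavily loaded ring to have only a sink and a source. More generally, the only unstable equilibrium can have any odd index between $3$ and $n$ (Theorem 4.1). Heavy loading is not essential if the network may be large (Theorem 4.2). Hence no bound on the ratio of conductance to susceptance, even combined with a bound on the operating angles, guarantees a 1-saddle in all networks. The second question has a negative answer under the assumptions of [3], imposed on the torus (Theorem 5.2).

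Section 2 fixes the model. Section 3 treats two machines, and Section 4 gives the two constructions. Section 5 concerns periodic orbits. Section 6 gives an example with integer data, and Section 7 concludes.

## 2 Multi-Machine Power Systems with Transfer Conductances

As in [1], an $n$-machine system has $n$ machines in addition to a reference machine. We number the latter $0$ and fix $\delta_0=0$. After absorbing the voltages, the self-conductances and the nominal frequency into the parameters, the reduced model is

$$
\dot\delta_i=f_i(\delta)=\frac{F_i(\delta)}{H_i},\qquad
F_i=P_i-\sum_{j\ne i}\big(G_{ij}\cos(\delta_i-\delta_j)+B_{ij}\sin(\delta_i-\delta_j)\big),\tag{2.1}
$$

for $1\le i\le n$, where the sum includes $j=0$. Here $H_i>0$, $P_i\in\mathbb R$, and $G,B$ are symmetric. A *line* is a pair $\{i,j\}$ with $(G_{ij},B_{ij})\neq(0,0)$. A *$k$-saddle* is a hyperbolic equilibrium with exactly $k$ eigenvalues of positive real part, and $k$ is its *index*.

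The synchronizing coefficients are

$$
K_{ij}=B_{ij}\cos(\delta_i-\delta_j)-G_{ij}\sin(\delta_i-\delta_j).
$$

Thus $\partial F_i/\partial\delta_j=K_{ij}$ for $j\ne i$, and $\partial F_i/\partial\delta_i=-\sum_{j\neq i}K_{ij}$. A hyperbolic sink $p$ is *normal* if $K_{ij}(p)\ge0$ for all $i\geq 1$ and $j\ne i$. We use the standard diagonal dominance criterion: a matrix is Hurwitz if its off-diagonal entries are nonnegative, its row sums are nonpositive, and every row is linked by a chain of positive entries to a row with negative sum.

The full model with uniform damping $\eta>0$ is $\ddot\delta+\eta\dot\delta=f(\delta)$. Its equilibria are the points $(\delta,0)$ with $f(\delta)=0$. Each eigenvalue $\nu$ of $Df(\delta)$ produces the two eigenvalues $-\eta/2\pm\sqrt{\eta^2/4+\nu}$, and one of these has positive real part whenever $\operatorname{Re}\nu>0$. So a $k$-saddle of (2.1) has at least $k$ unstable eigenvalues in the full model, for every $\eta$. If all $H_i$ are multiplied by a large common factor, the two eigenvalues are $\nu/\eta+O(\nu^2)$ and $-\eta+O(\nu)$, and the indices agree exactly. Our examples therefore also give stable full models without 1-saddles, for any prescribed damping.

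Let $\mathcal A\subset\mathbb R^n$ be the domain of attraction of a sink $p$. It is open and connected. It is simply connected, since the flow carries every loop in it into a small ball about $p$. It is also disjoint from its translates by nonzero vectors of $2\pi\mathbb Z^n$.

A hat denotes projection to $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. The projection maps $\mathcal A$ homeomorphically onto the domain of attraction $\hat{\mathcal A}$ of $\hat p$, and maps $\partial\mathcal A$ into $\partial\hat{\mathcal A}$. We write $\phi_t$ for the flow on either space.

## 3 The Boundary for Two-Machine Systems

In the plane, the case to exclude is a limit cycle that forms the entire boundary. We do so by counting its contacts with two straight lines, an idea borrowed from the theory of quadratic vector fields [14]. The second step of the proof is a crosscut argument of the kind usual for surface flows.

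**Theorem 3.1.** *Let $n=2$ and suppose that all equilibria of (2.1) are hyperbolic. Let $p$ be a sink with $K_{12}(p)K_{21}(p)\ge0$. Then $\partial\mathcal A$ contains a 1-saddle, and the points of $\partial\mathcal A$ that converge to 1-saddles are dense in $\partial\mathcal A$.*

The sign condition holds at every normal operating point. It is automatic in the normalization $p=0$ of [1], where $K_{12}=K_{21}=B_{12}$.

*Proof.* The set $\partial\mathcal A$ is nonempty. It has no isolated points, because $\mathcal A$ is simply connected. Hence non-equilibrium points are dense in it. A short transversal through such a point meets $\mathcal A$. It therefore contains an arc $I\subset\mathcal A$ with a non-equilibrium endpoint $x\in\partial\mathcal A$. These endpoints are dense in $\partial\mathcal A$, and it suffices to show that each converges to a 1-saddle.

**Step 1. The point $\hat x$ is not periodic.** Suppose that it is. The trajectories through $\hat I$ fill a one-sided collar of its orbit. This collar lies in $\hat{\mathcal A}$, so the orbit is contractible. Consequently the orbit $\gamma$ of $x$ is a closed curve in $\mathbb R^2$ with a one-sided collar in $\mathcal A$. Since $\mathcal A$ is connected, simply connected and disjoint from $\gamma$, it is the interior of $\gamma$.

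Assume that $\gamma$ runs counterclockwise, so that $(f_2,-f_1)$ is an outward normal. Put $g(t)=f_1(p+te_2)$. Let $(t_-,t_+)$ be the component of $\{t:p+te_2\in\mathcal A\}$ containing $0$. Then

$$
g(t_+)\le0\le g(t_-),\qquad t_+-t_-<2\pi.\tag{3.1}
$$

To see the last inequality, note that a length greater than $2\pi$ would make $\mathcal A$ meet its translate. A length equal to $2\pi$ would make the orbits $\gamma$ and $\gamma+2\pi e_2$ meet, hence coincide, which is impossible for a compact curve.

The function $g$ is a trigonometric polynomial of degree at most one, with $g(0)=0$ and $g'(0)=K_{12}(p)/H_1$.

- If $g'(0)>0$, there is $t_*\in(0,2\pi)$ with $g>0$ on $(0,t_*)$ and $g<0$ on $(t_*-2\pi,0)$. This contradicts (3.1).
- If $g'(0)=0$, then $g=c(1-\cos t)$, and (3.1) forces $c=0$. The vertical line through $p$ is then invariant, which is impossible because it meets $\gamma$.

Thus $K_{12}(p)<0$. The same argument applied to $-f_2(p+te_1)$ gives $K_{21}(p)>0$. For a clockwise orbit both signs are reversed. In either case $K_{12}K_{21}<0$, contrary to the hypothesis.

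**Step 2. The point $\hat x$ converges to an equilibrium.** Otherwise its $\omega$-limit set contains a non-equilibrium point. Let $\Sigma$ be a compact transversal with that point in its interior. By Step 1, the orbit of $\hat x$ crosses $\Sigma$ at distinct points $x_j\in\partial\hat{\mathcal A}$ converging to that point.

Trajectories starting on $\hat I$ near $\hat x$ cross $\Sigma$ in a component $J_j$ of $\Sigma\cap\hat{\mathcal A}$ that has $x_j$ as an endpoint. After passing to a subsequence, the $J_j$ are distinct and have both endpoints in $\partial\hat{\mathcal A}$. Each $J_j$ then separates $\hat{\mathcal A}\cong\mathbb R^2$ into two components. Trajectories cross it in one direction only, from a component $U_j^-$ into the component containing $\hat p$.

For each $j>1$, some trajectory starting near $\hat x$ crosses $J_1$ and later $J_j$. Since $J_1$ is connected and disjoint from $J_j$, this gives $J_1\subset U_j^-$. Hence the trajectory of any fixed point of $J_1$ crosses every $J_j$. But a trajectory converging to $\hat p$ meets $\Sigma$ only finitely often, a contradiction.

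It follows that $x$ converges to an equilibrium on $\partial\mathcal A$. The limit is not a sink, since it lies on the boundary. It is not a source, since $x$ is not an equilibrium. So it is a 1-saddle. ∎

## 4 Systems without 1-Saddles

Suppose that (2.1) has exactly two equilibria on $\mathbb T^n$, both hyperbolic and one of them a sink. By the Poincaré–Hopf theorem, the other has odd index. We show that every odd index from $3$ to $n$ occurs.

### 4.1 Networks near Their Transfer Limits

On a lossy line, the power sent and the power received reach their maxima at different angles. Near the first maximum, the receiving machine responds to the sender but the sender barely responds to the receiver. We use this asymmetry to create pairs of unstable eigenvalues.

Let $k=2r+1\le n$ with $r\geq1$. Put

$$
\lambda=r+2,\qquad b=4\lambda(\lambda+3),
$$

and let $M$ be a large constant. The machines are *senders* $z,y_1,\dots,y_r$ and *receivers* $x_1,\dots,x_r,u_1,\dots,u_{n-k}$. The reference machine counts as a receiver. Each line $e$ joins a sender to a receiver and has conductance $G_e=\epsilon\lambda_eB_e$, as follows.

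| line $e$ | $y_j$–$0$ | $y_j$–$x_j$ | $z$–$x_j$ | $z$–$0$ | $z$–$u_i$ |
|---|---|---|---|---|---|
| $B_e$ | $1$ | $M$ | $b$ | $rb$ | $b$ |
| $\lambda_e$ | $0$ | $\lambda$ | $0$ | $0$ | $\lambda$ |

Take $H_{x_j}=2\lambda M$, and all other inertias equal to $1$. Introduce scaled coordinates by

$$
\delta_{y_j}=\tfrac\pi2+\epsilon Y_j,\quad \delta_z=\tfrac\pi2+\epsilon Z,\quad
\delta_{x_j}=\epsilon X_j,\quad \delta_{u_i}=\epsilon U_i .
$$

Let $p$ be the point $Y_j=-\lambda-1$, $X_j=Z=-1$, $U_i=\lambda-1$. Choose $P$ so that $F(p)=0$.

**Theorem 4.1.** *Let $3\le k\le n$ with $k$ odd. There are fixed susceptances $B_e>0$, inertias $H_i>0$ and numbers $\lambda_e\ge0$ with the following property. For every sufficiently small $\epsilon>0$, system (2.1) with $G_e=\epsilon\lambda_eB_e$ and suitable $P$ has exactly two equilibria modulo $2\pi$: a normal operating point and a $k$-saddle. For $n=3$, the network is a ring through the reference machine with only one lossy line.*

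*Proof.* We use the network above.

**Step 1. The quadratic limit.** Let the angle across a line $e$, from sender to receiver, be $\theta_e=\pi/2+\epsilon v$. The powers leaving the sender and the receiver are respectively

$$
\begin{aligned}
B_e(\cos\epsilon v-\epsilon\lambda_e\sin\epsilon v)&=B_e\Big(1-\tfrac{\epsilon^2}2\big[(v+\lambda_e)^2-\lambda_e^2\big]\Big)+O(\epsilon^4),\\
B_e(-\cos\epsilon v-\epsilon\lambda_e\sin\epsilon v)&=B_e\Big(-1+\tfrac{\epsilon^2}2\big[(v-\lambda_e)^2-\lambda_e^2\big]\Big)+O(\epsilon^4).
\end{aligned}
$$

Put $V_j=Y_j-X_j+\lambda$, $S_j=Z-X_j$ and $T_i=Z-U_i+\lambda$. All of these vanish at $p$. As $\epsilon\to0$, the field $2F/\epsilon^2$ converges in $C^1$ on compact sets of scaled coordinates to

$$
\begin{aligned}
Q_{y_j}&=Y_j^2-(\lambda+1)^2+MV_j^2, &
Q_{x_j}&=M(4\lambda V_j-V_j^2)-bS_j^2,\\
Q_z&=b\sum_j(S_j^2+Z^2-1)+b\sum_iT_i^2, &
Q_{u_i}&=b(4\lambda T_i-T_i^2).
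\end{aligned}\tag{4.1}
$$

**Step 2. For large $M$, $Q$ has exactly two zeros.** At a zero, $Q_{u_i}=0$ gives $T_i\in\{0,4\lambda\}$. Also $Q_z=0$ gives $T_i^2\le r$. Hence $T_i=0$, and

$$
|Z|\le1,\qquad |S_j|\le\sqrt r,\qquad |X_j|\le1+\sqrt r\le\lambda-1 .
$$

From $Q_{y_j}=0$ we get $|V_j|\le(\lambda+1)/\sqrt M<1$. Therefore $Y_j=X_j+V_j-\lambda<0$, and $V_j$ is the smaller root of $Q_{x_j}=0$. This gives $V_j=V(S_j)$ and $X_j=\chi(S_j)$, where

$$
V(S)=2\lambda-\sqrt{4\lambda^2-bS^2/M},\qquad
\chi(S)=\lambda-V(S)-\sqrt{(\lambda+1)^2-MV(S)^2}.
$$

As $M\to\infty$, we have $MV(S)\to bS^2/(4\lambda)$ and $\chi\to-1$ in $C^2([-r-1,r+1])$. In particular $S+\chi(S)$ is strictly increasing. Since $Z=S_j+\chi(S_j)$ for every $j$, all the $S_j$ have a common value $S$.

The remaining equation is

$$
S^2+(S+\chi(S))^2=1 .
$$

Its left side converges in $C^2$ to $S^2+(S-1)^2$. So there are exactly two roots. One is $S=0$, which gives $p$. The other tends to $1$ and gives a second zero $q_0$.

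**Step 3. The indices.** At $p$, the Jacobian of $H^{-1}Q/2$ is triangular. Its diagonal entries are $-(\lambda+1)$, $-1$, $-rb$ and $-2\lambda b$, according to the type of machine. So $p$ is a hyperbolic sink.

At $q_0$, as $M\to\infty$,

$$
S_j\to1,\quad Z\to0,\quad V_j\to0,\quad MV_j\to\lambda+3,\quad Y_j\to-\lambda-1 .
$$

Order the coordinates as the pairs $(Y_j,X_j)$, then $Z$, then the $U_i$. The Jacobian of $H^{-1}Q/2$ converges to a block lower triangular matrix with diagonal blocks

$$
\begin{pmatrix}2&-(\lambda+3)\\1&-1\end{pmatrix}\ (r\text{ times}),\qquad
rb,\qquad -2\lambda b\ \ (n-k\text{ times}).
$$

Each $2\times2$ block has trace $1$ and determinant $\lambda+1$, so both its eigenvalues have positive real part. Thus $q_0$ is hyperbolic of index $2r+1=k$ for large $M$. Fix such an $M$.

**Step 4. There are no other equilibria on the torus.** Adding the equilibrium equations of the senders gives

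$$
\sum_eB_e\sqrt{1+\epsilon^2\lambda_e^2}\,\sin(\theta_e+\arctan\epsilon\lambda_e)
=\sum_{\text{senders}}P_i=\sum_eB_e+O(\epsilon^2).
$$

Every sine must therefore be $1-O(\epsilon^2)$. Hence $\theta_e=\pi/2+O(\epsilon)$ modulo $2\pi$ on every line.

The network is connected to the reference machine. So each equilibrium has a representative whose scaled coordinates are bounded independently of $\epsilon$. By Steps 1–3 and the implicit function theorem, there are exactly two equilibria for small $\epsilon$. They are hyperbolic, with indices $0$ and $k$.

Finally, the two synchronizing coefficients of a line are $B_e(-\sin\epsilon v\mp\epsilon\lambda_e\cos\epsilon v)$. At $p$, the lossless lines have $v\le0$ and the lossy lines have $v=-\lambda$. Since $\tan\epsilon\lambda>\epsilon\lambda$, all coefficients are nonnegative. So $p$ is normal. ∎

### 4.2 Lightly Loaded Networks

We now obtain the asymmetry by accumulating it over many lightly loaded lines. A long path delays the motion of its first machine. A weak line feeds the delayed motion back, and the accumulated asymmetry makes this feedback almost one-way. At the unstable equilibrium the feedback produces additional unstable modes, while the losses exclude all further equilibria. Equilibria are solved for line by line, as in [11].

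Fix $0<\epsilon\le1/4$ and an odd $k\ge3$. Put $d=2k-1$. We will choose a constant $\Gamma$, then integers $N$ and $m$, and then a small inertia $h$, in that order. Set

$$
L=(d-1)m,\qquad n=L+2N+1,\qquad c=\Gamma/m .
$$

For $1\le i<n$, line $i$ joins machines $i$ and $i+1$. It has susceptance $1$, conductance $G_i$ and angle $\theta_i=\delta_{i+1}-\delta_i$. Its operating angle $\theta_i^*$ and its conductance are as follows.

- On the first $L$ lines, $(\theta_i^*,G_i)=(0,\epsilon)$.
- On the last $2N$ lines, $(\theta_i^*,G_i)$ alternates between $(-\epsilon,\epsilon)$ and $(\epsilon,\epsilon/2)$.

Two further lossless lines of susceptance $c$ join $n$ to $1$ and $1$ to $0$. The *heavy* machines $1,1+m,\dots,1+L$ have inertia $1$. All others have inertia $h$.

Define $p$ by $p_1=0$ and $\theta_i=\theta_i^*$, and choose $P$ so that $F(p)=0$. Then every $p_i$ is $0$ or $-\epsilon$, and $p_n=0$.

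The deviations of the power sent by machine $i+1$ into line $i$, and of the power received from it by machine $i$, are

$$
\begin{aligned}
a_i(\theta)&=\sin\theta-\sin\theta_i^*+G_i(\cos\theta-\cos\theta_i^*),\\
b_i(\theta)&=\sin\theta-\sin\theta_i^*-G_i(\cos\theta-\cos\theta_i^*).
\end{aligned}
$$

With $\varphi=\delta_n-\delta_1$, we have

$$
\begin{aligned}
F_1&=b_1(\theta_1)+c\sin\varphi-c\sin\delta_1,\\
F_i&=b_i(\theta_i)-a_{i-1}(\theta_{i-1})\qquad(1<i<n),\\
F_n&=-a_{n-1}(\theta_{n-1})-c\sin\varphi .
\end{aligned}\tag{4.2}
$$

Let $\alpha_i=\arctan G_i>0$. Modulo $2\pi$, the inequality $a_i\ge0$ holds exactly on $[\theta_i^*,\pi-2\alpha_i-\theta_i^*]$, and $b_i>0$ holds exactly on $(\theta_i^*,\pi+2\alpha_i-\theta_i^*)$. Therefore

$$
a_i(\theta)\ge0\quad\Longrightarrow\quad \theta\equiv\theta_i^*\ \text{ or }\ b_i(\theta)>0.\tag{4.3}
$$

The linear gain of the last $2N$ lines is

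$$
\rho=\prod_{i>L}\frac{b_i'(\theta_i^*)}{a_i'(\theta_i^*)}
=\left(\frac{1-\epsilon\tan\epsilon}{1+\epsilon\tan\epsilon}\cdot
\frac{1+\frac\epsilon2\tan\epsilon}{1-\frac\epsilon2\tan\epsilon}\right)^{N},
$$

which tends to $0$ as $N\to\infty$.

**Theorem 4.2.** *For every $\epsilon>0$ and every odd $k\ge3$, there are $n$ and a system (2.1) with $0\le G_{ij}\le\epsilon B_{ij}$ that has exactly two equilibria modulo $2\pi$. One is a normal operating point $p$ with $|p_i-p_j|\le\epsilon$ for all $0\le i,j\le n$. The other is the $k$-saddle $q=p+\pi(1,\dots,1)$. The network is a ring joined to the reference machine by one line.*

*Proof.* We may assume $\epsilon\le1/4$ and use the network above. All synchronizing coefficients of lines are positive at $p$. By diagonal dominance, $p$ is a normal operating point for all inertias.

**Step 1. Choice of $\Gamma$ and $N$.** Let $\Delta$ be minus the Laplacian matrix of the path on $d$ vertices, and let $E_{ij}$ denote the matrix units. The $(1,d)$ cofactor of $sI-\Delta$ is $1$. Hence

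$$
\det(sI-\Delta-\Gamma E_{1d})=\det(sI-\Delta)-\Gamma .
$$

As $\Gamma\to\infty$, the roots divided by $\Gamma^{1/d}$ converge to the $d$-th roots of unity. None of these is purely imaginary. Exactly $k$ have positive real part, namely $e^{2\pi\mathrm i l/d}$ with $|l|\le(k-1)/2$.

Fix $\Gamma$ so that $\Delta+\Gamma E_{1d}$ is hyperbolic of index $k$. Then fix $N$ so large that

$$
\Delta+\Gamma E_{1d}+\rho\Gamma(E_{d1}-E_{dd})\tag{4.4}
$$

is also hyperbolic of index $k$, and that $16(d-1)\Gamma\rho\le1$. Below, all asymptotic notation refers to $m\to\infty$ and is uniform over equilibria.

**Step 2. The last $2N$ lines.** At an equilibrium, (4.2) gives numbers $t_0,\dots,t_{n-1}$ with

$$
t_i=a_i(\theta_i),\quad t_{i-1}=b_i(\theta_i)\quad(1\le i<n),\qquad
t_{n-1}=-c\sin\varphi,\qquad |t_0|\le2c .
$$

Write $t=t_{n-1}$. On the first $L$ lines,

$$
t_{i-1}-t_i=2\epsilon(1-\cos\theta_i)\ge0,\tag{4.5}
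$$

so $t_L\le t_0\le2c$.

Take any sequence of equilibria with $m\to\infty$, and any subsequential limit of their last $2N$ line angles modulo $2\pi$. In the limit, the flow entering this section is $t=0$ and the flow leaving it is $t_L\le0$. Apply (4.3) successively from the last line backwards. It shows that the flow stays nonnegative. It also shows that the flow becomes, and remains, positive once any angle differs from its operating value. So all the limiting angles equal their operating values.

Each $a_i$ is invertible near $\theta_i^*$. With suitable representatives of the angles, we obtain

$$
\theta_i-\theta_i^*=O(|t|)\quad(i>L),\qquad t_L=(\rho+o(1))\,t .
$$

In particular, $|t_L|\le2\rho c|\sin\varphi|$ for large $m$.

**Step 3. The first $L$ lines.** Summing (4.5) gives

$$
\sum_{i\le L}2\epsilon(1-\cos\theta_i)=t_0-t_L=O(c).
$$

So these angles tend to $0$ uniformly, modulo $2\pi$. For large $m$, their small representatives satisfy $|\theta_i|\le2|t_i|$. Then (4.5) gives $|t_{i-1}-t_i|\le\epsilon\theta_i^2\le t_i^2$.

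By the choice of $N$,

$$
4L|t_L|\le8(d-1)\Gamma\rho\,|\sin\varphi|\le\tfrac12|\sin\varphi| .
$$

Downward induction now gives $|t_i|\le2|t_L|$ for all $i\le L$. Indeed, as long as this bound holds, the accumulated change is at most $4Lt_L^2\le|t_L|$. Consequently

$$
\sum_{i\le L}|\theta_i|\le4L|t_L|\le\tfrac12|\sin\varphi| .
$$

Since $\sum_i\theta_i^*=0$, the sum $\sum_i(\theta_i-\theta_i^*)$ is a representative of $\varphi$. This representative satisfies $|\varphi|\le(\frac12+O(c))|\sin\varphi|$, so it is zero for large $m$.

Hence $t=0$, and $\theta_i=\theta_i^*$ for every $i$. The equation $F_1=0$ reduces to $\sin\delta_1=0$. The only equilibria are therefore $p$ and $q$.

**Step 4. The index of $q$.** The synchronizing coefficients at $q$ equal those at $p$, except that $K_{10}=-c$. The principal block of $DF(q)$ belonging to the light machines is Hurwitz, by diagonal dominance. As $h\to0$, the real parts of $n-d$ eigenvalues of $Df(q)$ tend to $-\infty$. The other $d$ eigenvalues converge to those of the Schur complement $C$ of this block.

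To compute $C$, prescribe perturbations $\xi_1,\dots,\xi_d$ of the heavy angles and impose the linearized power balance at the light machines. Each run of $m$ lines between consecutive heavy machines acts as one line with coefficient $1/m$.

A linearized flow $t$ entering the last $2N$ lines delivers $\rho t$ to the last heavy machine. It changes the total angle across those lines by $Rt$, where $R>0$ does not depend on $m$. The balance at machine $n$ reads $t=-c(\xi_d+Rt-\xi_1)$, so

$$
t=\frac{c(\xi_1-\xi_d)}{1+cR}.
$$

The two weak lines contribute $-t+c\xi_1$ to machine $1$. Thus

$$
mC=\Delta+\Gamma E_{11}+\frac{\Gamma}{1+cR}\big(E_{1d}-E_{11}+\rho E_{d1}-\rho E_{dd}\big),
$$

which converges to (4.4). Choose $m$ large and then $h$ small. Then $q$ is hyperbolic of index $k$. ∎

The torus is compact and the equilibria are hyperbolic. So in both theorems, their number and indices persist under all sufficiently small changes of $G,B,P,H$.

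In these examples, the points that converge to an unstable equilibrium form a countable union of manifolds of dimension $n-k\le n-3$. On the other hand, $\partial\mathcal A$ separates $\mathcal A$ from $\mathcal A+2\pi e_1$. Its projection along $e_1$ therefore contains an open set, and its $(n-1)$-dimensional Hausdorff measure is positive. With respect to that measure, almost no boundary point has a controlling unstable equilibrium.

## 5 Periodic Orbits and the Domain of Attraction Boundary

We now ask what replaces the saddles. In this section $f$ is any $C^1$ vector field on $\mathbb R^n$ that is $2\pi$-periodic in each variable, and $p$ is a hyperbolic sink.

A periodic orbit on $\mathbb T^n$ is *running* if its lift is not closed, so that some machine slips poles along it. Otherwise it is *contractible*. Its index is the number of Floquet multipliers outside the unit circle.

For an invariant probability measure $\mu$ on $\mathbb T^n$, the mean frequency $\int f\,d\mu$ is Schwartzman's asymptotic cycle [15]. It is nonzero for the measure on a running orbit. The following restriction needs no hyperbolicity on the boundary.

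**Theorem 5.1.** *Let $\Lambda\subset\partial\hat{\mathcal A}$ be a nonempty compact invariant set that uniformly attracts a neighborhood of itself in $\partial\hat{\mathcal A}$. Then $\Lambda$ supports an invariant probability measure $\mu$ with $\int f\,d\mu=0$.*

*Proof.* Suppose not. The mean frequencies of the invariant measures on $\Lambda$ form a compact convex set. So there is $\xi\in\mathbb R^n$ with $\xi\cdot\int f\,d\mu>0$ for all these measures.

Choose an open neighborhood $O$ of $\Lambda$ in $\mathbb T^n$ such that $\hat p\notin\operatorname{cl}O$ and $D=\operatorname{cl}O\cap\partial\hat{\mathcal A}$ is uniformly attracted to $\Lambda$. For a sufficiently large $T$, every $y\in D$ satisfies

$$
\phi_T(y)\in O,\qquad \int_0^T\xi\cdot f(\phi_t(y))\,dt>1.\tag{5.1}
$$

Otherwise a limit of time averages would give an invariant measure on $\Lambda$ with $\xi\cdot\int f\,d\mu\le0$.

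Let $E$ be the set of points of $\operatorname{cl}O\cap\operatorname{cl}\hat{\mathcal A}$ at which (5.1) fails. It is compact and misses $\partial\hat{\mathcal A}$. Hence it is a compact subset of $\hat{\mathcal A}$.

For $y\in\hat{\mathcal A}$, put $\psi(y)=\xi\cdot\tilde y$, where $\tilde y$ is the unique lift of $y$ in $\mathcal A$. The integral in (5.1) equals $\psi(\phi_T(y))-\psi(y)$. Every $y\in O\cap\hat{\mathcal A}$ eventually leaves $O$. So there is a first integer $j(y)\ge0$ with $\phi_{j(y)T}(y)\in E$, and

$$
\psi(y)\le\max_E\psi-j(y).\tag{5.2}
$$

Choose $y_0\in\hat{\mathcal A}$ so close to $\Lambda$ that a nearest point $x\in\partial\hat{\mathcal A}$ lies in $O$. The straight segment $[y_0,x)$ lies in $\hat{\mathcal A}$ and lifts to a bounded segment in $\mathcal A$. So $\psi$ is bounded on it.

However, all the iterates $\phi_{jT}(x)$ lie in $D$, hence outside the closed set $E$. Therefore $j(y)\to\infty$ as $y\to x$. This contradicts (5.2). ∎

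Consider now the following assumptions **on the torus**. A *critical element* is an equilibrium or a periodic orbit.

- **A1.** In a neighborhood of $\partial\hat{\mathcal A}$, the nonwandering set is a finite union of critical elements.
- **A2.** The critical elements on $\partial\hat{\mathcal A}$ are hyperbolic.
- **A3.** Their stable and unstable manifolds intersect transversely.

Under these assumptions, Fisher and Hiskens [3, Theorem 4.11] proved that $\partial\hat{\mathcal A}$ is the union of the stable manifolds of the critical elements it contains.

**Theorem 5.2.** *Assume A1–A3. Then $\partial\hat{\mathcal A}$ contains a 1-saddle or a contractible periodic orbit of index one. Moreover, every running orbit $\gamma\subset\partial\hat{\mathcal A}$ of index one satisfies*

$$
W^s(\gamma)\subset\operatorname{cl}W^s(Y)
$$

*for some element $Y\subset\partial\hat{\mathcal A}$ of one of these two kinds.*

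*Proof.* An element of index $k$ has a stable manifold of dimension $n-k$. Since $\partial\hat{\mathcal A}$ has positive $(n-1)$-dimensional measure, by the projection argument at the end of Section 4, it contains an element of index one. It contains none of index zero.

For critical elements on the boundary, write $Y\to Y'$ if a trajectory not contained in $Y$ runs from $Y$ to $Y'$. Such a trajectory lies in $W^s(Y')\subset\partial\hat{\mathcal A}$.

By A3 and the inclination lemma [16], $Y\to Y'$ implies $W^s(Y)\subset\operatorname{cl}W^s(Y')$. The same lemma shows that a cycle of arrows would consist of nonwandering trajectories, which A1 excludes. Transversality also gives

$$
1\le\dim W^u(Y)-\operatorname{ind}Y'\le\operatorname{ind}Y+1-\operatorname{ind}Y',
$$

so the index does not increase along an arrow.

Start from any element of index one and follow arrows until none is available. The final element $Y$ has index one and satisfies $W^u(Y)\cap\partial\hat{\mathcal A}=Y$. By hyperbolicity, every point of a small compact neighborhood of $Y$ in $\partial\hat{\mathcal A}$, other than the points of $Y$, leaves that neighborhood in backward time. Hence $Y$ is an attractor for the flow on $\partial\hat{\mathcal A}$ [17, Chapter II]. By Theorem 5.1 it is not running. Both assertions follow. ∎

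This refines the picture in the third experiment of [1]. Suppose that A1–A3 hold there and that the only index-one boundary elements are the 1-saddle and running orbits. Then the four faces computed from periodic orbits already lie, on the torus, in the closure of the stable manifold of that single saddle.

For the systems of Section 4, either A1–A3 fail, or the boundary contains a periodic oscillation of index one in which no machine slips.

## 6 An Explicit Three-Machine System

The normalization $p=0$ of [1] also admits an example with three machines, if large conductances of both signs are allowed. Take

$$
H=(1,5,1),\quad P=(2,0,-2),\quad B_{10}=B_{20}=B_{30}=1,\quad G_{12}=2,\quad G_{23}=-2,
$$

with all other couplings zero. Then

$$
\begin{aligned}
F_1&=2-2\cos(\delta_1-\delta_2)-\sin\delta_1,\\
F_2&=2\cos(\delta_3-\delta_2)-2\cos(\delta_1-\delta_2)-\sin\delta_2,\\
F_3&=-2+2\cos(\delta_3-\delta_2)-\sin\delta_3 .
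\end{aligned}
$$

**Theorem 6.1.** *This system has exactly four equilibria modulo $2\pi$. Two are hyperbolic sinks, including the normal operating point $0$, and two are hyperbolic sources.*

*Proof.* At an equilibrium, $u=\sin\delta_1$ and $v=-\sin\delta_3$ lie in $[0,1]$, and $s=\sin\delta_2$ equals $u-v$. The equations $F_1=F_3=0$ read

$$
2\cos\delta_1\cos\delta_2=2-(1+2s)u,\qquad 2\cos\delta_3\cos\delta_2=2-(1-2s)v .
$$

Squaring them gives

$$
4v^2+(1+4s)u^2=4u,\qquad 4u^2+(1-4s)v^2=4v .
$$

Their difference is $s\,[\,4(u^2+v^2)-3(u+v)-4\,]=0$. The bracket is at most $u+v-4<0$, so $s=0$.

For $\delta_2=0$, the equilibria are $0$ and $q=(a,0,-a)$, where $\cos a=3/5$ and $\sin a=4/5$. We have $Df(0)=-\operatorname{diag}(1,\tfrac15,1)$ and

$$
Df(q)=\begin{pmatrix}1&-8/5&0\\ 8/25&-21/25&8/25\\ 0&-8/5&1\end{pmatrix}.
$$

The characteristic polynomial of this matrix is $(\nu-1)\big(\nu^2-\tfrac4{25}\nu+\tfrac{23}{125}\big)$. So $q$ is a source.

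The map $\delta\mapsto\pi(1,1,1)-\delta$ preserves $F$ and reverses the sign of its Jacobian. It gives the two equilibria with $\delta_2=\pi$, which are one source and one sink. ∎

## 7 Conclusion

With hyperbolic equilibria and a normal operating point, the boundary of a two-machine system always contains a 1-saddle. From three machines on, arbitrarily small losses are compatible with having no 1-saddle at all. For sufficiently large networks this remains true at arbitrarily small operating angles. A search for 1-saddles, by gentlest ascent or any other method, then has nothing to find. Under A1–A3, one must locate a contractible periodic orbit instead.

The examples are robust but extreme, and we make no claim about how often the phenomenon occurs in real grids. We have not verified A1–A3 for them. We also leave open whether the boundary of a normal operating point can be free of equilibria of every index.
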